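# The Number of Preconditioning Steps Needed for Saddle Point Problems with Prescribed Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constant factors, the worst-case number of preconditioning steps needed to solve a symmetric saddle point system. The spectra of the preconditioned leading block and of the Schur complement are confined to two arbitrary compact subsets of $(0,\infty)$. Arithmetic is exact, the dimension is unrestricted, and a step may apply the preconditioner to several vectors at once. The answer is the product of an outer and an inner polynomial degree. When the second set is an interval, the Bramble–Pasciak iteration with a polynomial preconditioner attains this order with one vector per step. When the sets have $p$ and $q$ points, exact solution requires precisely $p(q+1)$ steps in the worst case.

## 1. Introduction

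This paper gives lower bounds, and matching algorithms, for the iterative solution of

$$
\begin{pmatrix}A&B^*\\ B&-C\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix}.\tag{1.1}
$$

The unknowns lie in finite-dimensional real Hilbert spaces $S^1$ and $S^2$. The operators $A$ and $C$ are symmetric, $C$ is positive semidefinite, and both $A$ and $S=C+BA^{-1}B^*$ are positive definite. A symmetric positive definite preconditioner $A_0$ for $A$ is given. Any preconditioner for $S$ is absorbed in the inner product of $S^2$.

The double iteration solves (1.1) by placing an iteration for $A$ inside one for $S$, so its cost is a product. Bramble and Pasciak [3] replaced it by a single conjugate gradient iteration. They observed that this often costs about as much as one accurate solution of a system with $A$. Their estimate, like its refinements [10], [18], uses extreme eigenvalues.

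Extreme eigenvalues may say little about the cost of solving with $A$. For a nonempty compact set $E\subset(0,\infty)$, let

$$
d_n(E)=\min_{\deg r\le n,\ r(0)=1}\ \max_{\lambda\in E}|r(\lambda)|,\qquad \nu_E(\eta)=\min\{n: d_n(E)\le\eta\}.
$$

If the spectrum of $A_0^{-1}A$ is known to lie in $E$, then $\nu_E(\eta)$ is the worst-case number of conjugate gradient steps for accuracy $\eta$ [9]. For clustered spectra it can be far below the condition number estimate, and it can grow much more slowly than $\log(1/\eta)$. We ask how much of this advantage a method for (1.1) can retain.

Suppose that the spectrum of $S$ lies in a second compact set $\Sigma\subset(0,\infty)$. We shall show that the worst-case number of preconditioning steps for accuracy $\varepsilon\le1/2$ is, up to absolute constants,

$$
\nu_\Sigma(\varepsilon)\,\nu_E(\sigma).\tag{1.2}
$$

The inner tolerance $\sigma\le 1/2$ is given explicitly by $\Sigma$ and $\varepsilon$. If $\Sigma$ has positive logarithmic capacity, then $\sigma$ tends to $\operatorname{cap}\Sigma/(2\max\Sigma)$ as $\varepsilon\to0$. Thus no reformulation removes the product.

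An inf-sup condition supplies, after scaling, an interval $\Sigma=[1,\kappa]$. For $\kappa\ge2$, (1.2) is then of order $\nu_E(1/2)\sqrt\kappa\log(1/\varepsilon)$. The set $E$ matters only through the cost of halving the error, and superlinear convergence for $A$ is lost. The method of [3] attains this order once $A_0^{-1}$ is replaced by a suitable polynomial preconditioner. Without that replacement it can be exponentially slower than the double iteration.

For one equation, the optimality of polynomial methods is classical [13]; see [6] for randomized algorithms. That a fixed inner accuracy can suffice for (1.1) is also known [2], [7]. The closest lower bounds come from distributed and constrained optimization [1], [11], [14], [15], and we borrow their idea of delaying information along a path. Those bounds involve only the extreme eigenvalues of $A$ and the extreme singular values of $B$. Here the delay must be built from an arbitrary $E$, while every eigenvalue of $BA^{-1}B^*$ stays in an arbitrary $\Sigma$. We know of no earlier bound of this kind.

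The hard problems below are algebraic and have multiple eigenvalues. They are not claimed to be discretizations of a differential equation. For general $\Sigma$, our upper bound applies $A_0^{-1}$ to several vectors per step, and we do not determine the least number of individual applications.

The paper is arranged as follows. Section 2 states the main theorem and proves its upper bound. Section 3 constructs the hard problems, and Section 4 completes the lower bound. Section 5 treats the method of [3], and Section 6 contains the result for finite spectra and some examples. The Appendix extends the lower bounds to randomized algorithms based on matrix-vector products.

## 2. The Cost of a Saddle Point Problem

We first describe what can be computed in $t$ steps. Let $\mathcal U_0=\{0\}$. Given $\mathcal U_t$, let $\mathcal V_t$ be the smallest $C$-invariant subspace containing $G$ and $B\mathcal U_t$, and set

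$$
\mathcal W_t=\operatorname{span}\{F\}+A\,\mathcal U_t+B^*\mathcal V_t,\qquad \mathcal U_{t+1}=A_0^{-1}\mathcal W_t .
$$

These spaces increase with $t$. A step may apply $A_0^{-1}$ to any number of available vectors, and nothing else is charged. Started from zero, the double iteration, the inexact Uzawa and Arrow–Hurwicz iterations, and Krylov methods with block preconditioners built from $A_0$ all produce iterates in $\mathcal U_t\times\mathcal V_t$.

We use the norm $|||(U,V)|||^2=(AU,U)+(SV,V)$. Let $\mathcal E_t$ be the distance from $(X,Y)\neq0$ to $\mathcal U_t\times\mathcal V_t$, divided by $|||(X,Y)|||$. Define $N(\varepsilon)=N(E,\Sigma,\varepsilon)$ to be the least $t$ such that $\mathcal E_t\le\varepsilon$ for every problem, of any dimension, satisfying

$$
\operatorname{spec}(A_0^{-1}A)\subset E,\qquad \operatorname{spec}S\subset\Sigma.\tag{2.1}
$$

We shall often use

$$
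\nu_E(\eta\eta')\le\nu_E(\eta)+\nu_E(\eta'),\qquad N(\varepsilon^2)\le2N(\varepsilon).\tag{2.2}
$$

The first inequality follows by multiplying polynomials. For the second, the error of an element of $\mathcal U_t\times\mathcal V_t$ solves (1.1) with data in $\mathcal W_t\times\mathcal V_t$. By induction, the spaces generated from these data in $j$ steps lie in $\mathcal U_{t+j}\times\mathcal V_{t+j}$.

Let $0<\varepsilon\le1/2$ and $m=\nu_\Sigma(\varepsilon)$. Since $d_{m-1}(\Sigma)>0$, the set $\Sigma$ has at least $m$ points. The polynomial $r$ attaining $d_m(\Sigma)$ has $m$ zeros $\theta_1,\dots,\theta_m$ in $[\min\Sigma,\max\Sigma]$. This is clear if $\Sigma$ has exactly $m$ points, and otherwise follows from the alternation theorem. Put

$$
\sigma=\frac{(\varepsilon\,\theta_1\cdots\theta_m)^{1/m}}{2\max\Sigma}.\tag{2.3}
$$

**THEOREM 1.** *For all nonempty compact sets $E,\Sigma\subset(0,\infty)$ and all $0<\varepsilon\le1/2$,*

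$$
2^{-15}\,\nu_\Sigma(\varepsilon)\,\nu_E(\sigma)\le N(E,\Sigma,\varepsilon)\le32\,\nu_\Sigma(\varepsilon)\,\nu_E(\sigma).
$$

*Remark 1.* The constants have not been optimized. Theorem 2 gives the lower bound with the constant $1/4$ when $\sigma$ is replaced by $1/2$.

*Remark 2.* Suppose that $\operatorname{cap}\Sigma>0$, and let $g$ be the Green function of the complement of $\Sigma$ with pole at infinity. It is known that $d_n(\Sigma)^{1/n}\to e^{-g(0)}$ (see [5]). Hence $\varepsilon^{1/m}\to e^{-g(0)}$ as $\varepsilon\to0$.

Let $\mu$ be any limit distribution of the $\theta_i$. The Bernstein–Walsh inequality gives $\int\log|1-z/\theta|\,d\mu(\theta)\le g(z)-g(0)$ off the convex hull of $\Sigma$. Equality holds at $z=0$, hence everywhere by the maximum principle. Letting $z\to\infty$ shows that $\sigma\to\operatorname{cap}\Sigma/(2\max\Sigma)$. Since $\operatorname{cap}\Sigma\le\max\Sigma/4$, we obtain from (2.2), with absolute constants,

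$$
N(E,\Sigma,\varepsilon)\asymp\nu_\Sigma(\varepsilon)\;\nu_E\!\left(\frac{\operatorname{cap}\Sigma}{\max\Sigma}\right)
$$

for all $\varepsilon$ below a threshold depending only on $\Sigma$.

Replacing $(B,C,G,Y)$ by $(aB,a^2C,aG,Y/a)$ multiplies $S$ by $a^2$ and does not change $\mathcal E_t$. We therefore assume through Section 4 that $\max\Sigma=1$, and write $\Theta=\theta_1\cdots\theta_m$.

*Proof of the upper bound.* We expand an exact double iteration in powers of the inner error and truncate the expansion as a whole. Sherstov [16] uses expansions in a similar spirit to make polynomials robust to noise.

Let $\eta=\sigma^2$ and $n=\nu_E(\eta)\le2\nu_E(\sigma)$. Let $r_E$ attain $d_n(E)$ and put $R=r_E(A_0^{-1}A)$. Define

$$
T(z)=(I-zR)^{-1}(I-R)A^{-1}=\sum_{k\ge0}z^kT_k .
$$

Then $T(1)=A^{-1}$. Each $T_k$ is a polynomial in $A_0^{-1}A$ of degree less than $(k+1)n$, multiplied on the right by $A_0^{-1}$. It therefore maps $\mathcal W_t$ into $\mathcal U_{t+(k+1)n}$. With $\pi(\lambda)=(1-r(\lambda)^3)/\lambda$, set

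$$
Y(z)=\pi\big(C+BT(z)B^*\big)\big(BT(z)F-G\big),\qquad X(z)=T(z)\big(F-B^*Y(z)\big).
$$

Each product here contains $T(z)$ at most $3m+1$ times. Thus the $k$th Taylor coefficient of $(X(z),Y(z))$ lies in $\mathcal U_t\times\mathcal V_t$ with $t=(k+3m+1)n$.

Normalize so that $|||(X,Y)|||=1$. We have $Y-Y(1)=r(S)^3Y$ and $X-X(1)=-A^{-1}B^*(Y-Y(1))$. Hence the error of $(X(1),Y(1))$ is at most $\sqrt2\,\varepsilon^3\le\varepsilon/2$.

Since $\|S\|\le1$, we have $\|BA^{-1/2}\|\le1$ and $\|C\|\le1$. By (1.1), $\|A^{-1/2}F\|\le2$ and $\|G\|\le2$. For $|z|\le1/(2\eta)$ we have $\|A^{1/2}T(z)A^{1/2}\|\le3$, so that

$$
\|C+BT(z)B^*\|\le4,\qquad \|BT(z)F-G\|\le8 .
$$

The coefficients of $\pi$ satisfy

$$
\sum_j|\pi_j|4^j\le\tfrac14\prod_i(1+4/\theta_i)^3\le\tfrac14Q,\qquad Q=(5^m/\Theta)^3 .
$$

It follows that $\|Y(z)\|\le2Q$ and $|||(X(z),Y(z))|||\le14Q$.

Now $2\eta\le\sigma\le1/2$. By Cauchy's estimate, the terms with $k\ge13m$ contribute at $z=1$ at most

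$$
28\,Q\,\sigma^{13m}\le28\Big(\frac{125}{8\cdot2^{10}}\Big)^m\frac{(2\sigma)^{3m}}{\Theta^3}\le\frac{\varepsilon^3}{2}.
$$

The sum of the remaining terms has error at most $\varepsilon$ and lies in $\mathcal U_{16mn}\times\mathcal V_{16mn}$. This proves the upper bound.

*Remark 3.* The proof is an algorithm. The coefficients of $x(z)=T(z)w(z)$ obey $x_k=x_{k-1}+T_0(w_k-Ax_{k-1})$, with $x_{-1}=0$. The $3m+1$ recurrences of this form can run together, each one application of $T_0$ behind its predecessor. Thus $3m+1$ vectors per step suffice.

## 3. Layered Problems

In all of our hard problems, $A_0=I$ and $C=0$. We call such a problem *layered* if there are orthogonal decompositions $S^1=\bigoplus_{j\ge1}H_j$ and $S^2=\bigoplus_{j\ge0}Q_j$ with

$$
AH_j\subset H_{j-1}+H_j+H_{j+1},\quad B^*Q_j\subset H_j+H_{j+1},\quad F\in H_1,\quad G\in Q_0 .
$$

Absent layers are zero. By induction,

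$$
\mathcal U_t\subset H_1+\dots+H_t,\qquad \mathcal V_t\subset Q_0+\dots+Q_t.\tag{3.1}
$$

Suppose that $F=0$. Then $Y=-S^{-1}G$ and $|||(X,Y)|||^2=2(S^{-1}G,G)$. If $G'$ is a nonzero vector in a layer $Q_j$ with $j>t$, the Schwarz inequality gives

$$
(S(Y-V),Y-V)\ge\frac{(S^{-1}G,G')^2}{(S^{-1}G',G')}\qquad\text{for all }V\in\mathcal V_t.\tag{3.2}
$$

By a *Jacobi matrix* we mean an irreducible, symmetric, positive definite tridiagonal matrix. For such a matrix $J$, with indices $0,\dots,k$, let

$$
\chi(J)=\frac{|(J^{-1})_{0k}|}{\sqrt{(J^{-1})_{00}(J^{-1})_{kk}}}.
$$

This is the relative distance, in the $J$-norm, from $J^{-1}e_0$ to the vectors whose last coordinate vanishes.

Given distinct positive nodes $\lambda_0,\dots,\lambda_k$, put $c_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. Then $f(0)=\sum c_if(\lambda_i)$ for polynomials $f$ of degree at most $k$. Given also weights $w_i>0$, apply the Lanczos process to $\operatorname{diag}(\lambda_i)$ with starting vector $(\sqrt{\lambda_iw_i})$. This produces a Jacobi matrix $J$ whose eigenvalues are the nodes. The vectors with last coordinate zero form its $k$-dimensional Krylov space, so

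$$
\chi(J)^2=\min_{\deg f\le k,\ f(0)=1}\frac{\sum w_if(\lambda_i)^2}{\sum w_i}=\Big(\sum w_i\Big)^{-1}\Big(\sum \frac{c_i^2}{w_i}\Big)^{-1}.\tag{3.3}
$$

The first lemma collects classical facts [8], [9].

**LEMMA 1.** *If $d_n(E)>0$, there are $n+1$ nodes in $E$ with $\sum|c_i|=1/d_n(E)$. They are the eigenvalues of a Jacobi matrix $J_E$ satisfying*

$$
\frac{(J_E^{-1})_{ij}}{\sqrt{(J_E^{-1})_{ii}(J_E^{-1})_{jj}}}=e^{-|\tau_i-\tau_j|},\qquad 0=\tau_0<\dots<\tau_n=\log\frac1{d_n(E)} .
$$

*In particular, $\chi(J_E)=d_n(E)$.*

*Proof.* By the alternation theorem, some $n+1$ points of $E$ have the same $d_n$ as $E$, and on these points $d_n=1/\sum|c_i|$. Take $w_i=|c_i|$ in (3.3), and change signs of basis vectors to make the off-diagonal entries negative. The inverse then has positive entries of the form $\phi_i\psi_j$ for $i\le j$ [8]. Define $\tau_i$ by $e^{2\tau_i}=\phi_i\psi_0/(\psi_i\phi_0)$. These numbers increase strictly because the inverse is positive definite. This completes the proof.

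As a first application, take $n=\nu_E(\varepsilon)-1$, $A=J_E$, $F=e_0$ and $G=0$, and adjoin a decoupled scalar saddle point problem satisfying (2.1). By (3.1),

$$
N(\varepsilon)\ge\nu_E(\varepsilon).\tag{3.4}
$$

A *block of length $n+1$* is a space with orthogonal layers numbered $0,\dots,n$, together with a symmetric block tridiagonal operator $A$ whose spectrum lies in $E$. The next lemma prescribes inner products $(A^{-1}\cdot,\cdot)$ in a block.

**LEMMA 2.** *Let $\tau_0,\dots,\tau_n$ be as in Lemma 1. Let $\Gamma$ be a symmetric matrix whose indices $a$ are assigned to layers $i(a)$. Suppose that*

$$
\big(\Gamma_{ab}\,e^{|\tau_{i(a)}-\tau_{i(b)}|}\big)\ \text{ is positive semidefinite.}\tag{3.5}
$$

*Then some block of length $n+1$ contains vectors $u_a$, in the layers $i(a)$, with $(A^{-1}u_a,u_b)=\Gamma_{ab}$.*

*Condition (3.5) holds if $i(a)$ is nondecreasing, $\Gamma_{ab}=\phi_a\psi_b$ for $a\le b$ with $\phi_a\ge0$ and $\psi_a>0$, and $h_a=e^{-2\tau_{i(a)}}\phi_a/\psi_a$ is nondecreasing.*

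*Proof.* Let vectors $f_a$ have the Gram matrix (3.5). Take $A=J_E\otimes I$ and $u_a=(J_E^{-1})_{ii}^{-1/2}e_i\otimes f_a$ with $i=i(a)$. In the special case, (3.5) is diagonally congruent to $(\min\{h_a,h_b\})$, which is positive semidefinite. This completes the proof.

We now come to the main construction. It replaces one scalar unknown $z$ in $S^2$ by a vector spread over many layers, without disturbing the quadratic form in which $z$ occurs.

**LEMMA 3.** *Let $\alpha,\beta\ne0$ and $n\ge1$, and suppose that*

$$
d_n(E)\ge\frac{2|\alpha\beta|}{1+2|\alpha\beta|}.
$$

*Then there are a unit vector $\zeta\in\mathbb R^n$ and a block of length $n+1$ with the following property. The block contains $f$ in layer $0$, $f'$ in layer $n$, and $g_i$ in the sum of layers $i-1$ and $i$ for $1\le i\le n$. For all $a,b\in\mathbb R$ and $y\in\mathbb R^n$, the vector $W=af+bf'+\sum y_ig_i$ satisfies*

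$$
(A^{-1}W,W)=(a+\alpha z)^2+(\beta z+b)^2+|y|^2-z^2,\qquad z=\zeta\cdot y.\tag{3.6}
$$

*Proof.* We shall choose $0=Z_0<\dots<Z_n=1$ and apply Lemma 2 to $\Gamma=\Gamma'+\Gamma''$, where for $i\le j$

$$
\Gamma'_{ij}=Z_i\Big(\beta^2Z_j+\frac{1-Z_j}2\Big),\qquad
\Gamma''_{ij}=\Big(\alpha^2(1-Z_i)+\frac{Z_i}2\Big)(1-Z_j).
$$

It suffices to verify (3.5) for each summand. The last row and column of $\Gamma''$ vanish and may be ignored.

Put $\gamma=1/(2|\alpha\beta|)$ and introduce $v\in[0,\infty]$ by $Z/(1-Z)=|\alpha/\beta|\,v$. The quotients $\phi/\psi$ for the two summands are $\beta^{-2}(1+\gamma/v)^{-1}$ and $\alpha^2(1+\gamma v)$. Their logarithmic derivatives are $\gamma/(v^2+\gamma v)$ and $\gamma/(1+\gamma v)$. The smaller of these has integral

$$
\int_0^1\frac{\gamma\,dv}{1+\gamma v}+\int_1^\infty\frac{\gamma\,dv}{v^2+\gamma v}=2\log(1+\gamma)\ge2\tau_n,
$$

where the inequality is the hypothesis. We may therefore choose $0=v_0<\dots<v_n=\infty$ so that its integral over $[v_{i-1},v_i]$ is at least $2(\tau_i-\tau_{i-1})$. With the corresponding $Z_i$, both summands meet the criterion of Lemma 2.

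We obtain vectors $u_i$, in layer $i$, with Gram matrix

$$
\Gamma_{ij}=\alpha^2(1-Z_i)(1-Z_j)+\beta^2Z_iZ_j+Z_i(1-Z_j),\qquad i\le j.
$$

This is also the Gram matrix of the vectors

$$
\big(-\alpha(1-Z_i),\ \beta Z_i,\ \mathbf 1_{[0,Z_i]}-Z_i\big)\in\mathbb R^2\oplus L^2(0,1).
$$

Set $\zeta_i=(Z_i-Z_{i-1})^{1/2}$, $f=-u_0/\alpha$, $f'=u_n/\beta$ and $g_i=(u_i-u_{i-1})/\zeta_i$. Then $W$ corresponds to

$$
\Big(a+\alpha z,\ \beta z+b,\ \sum_i y_i\zeta_i^{-1}\mathbf 1_{(Z_{i-1},Z_i]}-z\Big),
$$

whose squared norm is (3.6). This completes the proof.

Let $J$ be a Jacobi matrix with indices $0,\dots,k$ and eigenvalues in $\Sigma$. Its Cholesky factorization gives

$$
(Jx,x)=\sum_{l=0}^{k-1}(\beta_lx_l+\alpha_{l+1}x_{l+1})^2+(\beta_kx_k)^2.\tag{3.7}
$$

All the coefficients are nonzero. Moreover $\beta_k^2=1/(J^{-1})_{kk}$, and $\alpha_l^2+\beta_l^2=J_{ll}\le1$ for $l\ge1$. We call $\mathcal I\subset\{1,\dots,k-1\}$ *separated* if it contains no two consecutive integers.

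**LEMMA 4.** *Let $\mathcal I$ be separated and $0<\eta<1$. Suppose that $2|\alpha_l\beta_l|/(1+2|\alpha_l\beta_l|)\le\eta$ for all $l\in\mathcal I$. Then some problem satisfying (2.1) has*

$$
\mathcal E_t\ge\chi(J)\qquad\text{for all }t<|\mathcal I|\,\nu_E(\eta).
$$

*Proof.* Let $n=\nu_E(\eta)-1$, so that $d_n(E)>\eta$. Assume first that $n\ge1$. The coordinates of $S^2$ are the scalars $x_l$ for $l\notin\mathcal I$, together with a vector $y^l\in\mathbb R^n$ for each $l\in\mathcal I$. The space $S^1$ is an orthogonal sum of blocks of two kinds.

(i) For $l\in\mathcal I$, the two squares in (3.7) which contain $x_l$ receive the block of Lemma 3 with $\alpha=\alpha_l$ and $\beta=\beta_l$. The component of $B^*$ in this block is $W$, with $a=\beta_{l-1}x_{l-1}$, $b=\alpha_{l+1}x_{l+1}$ and $y=y^l$. We write $x_l$ for the corresponding $z$.

(ii) Every other square receives a one-dimensional block with $A=\lambda$ for some $\lambda\in E$. The component of $B^*$ is $\sqrt\lambda$ times the linear form being squared.

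By (3.6), the quadratic form of $S$ is

$$
(Jx,x)+\sum_{l\in\mathcal I}\big(|y^l|^2-x_l^2\big).
$$

Hence $S$ is orthogonally equivalent to $J\oplus I$. Since $1\in\Sigma$, (2.1) holds.

Arrange the blocks in the order of (3.7), and number their layers consecutively from $1$. Put $x_0$ in $Q_0$. Every other coordinate of $S^2$ acts on two consecutive layers $H_j,H_{j+1}$, and we put it in $Q_j$. Take $F=0$, and let $G$ be the unit vector of $x_0$. The problem is layered, and $x_k$ lies in a layer $Q_j$ with $j\ge|\mathcal I|(n+1)$. If $n=0$, we use only scalars $x_l$ and blocks of kind (ii), and then $j=k\ge|\mathcal I|$.

Let $t<j$. By (3.2), the squared error in $Y$ is at least $(J^{-1})_{0k}^2/(J^{-1})_{kk}$. The last block is $H_{j+1}$, on which every element of $\mathcal U_t$ vanishes. The energy of $X=-A^{-1}B^*Y$ in that block is $\beta_k^2(J^{-1})_{0k}^2$, which is the same quantity. Adding the two and dividing by $2(J^{-1})_{00}$ completes the proof.

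**THEOREM 2.** *For all nonempty compact sets $E,\Sigma\subset(0,\infty)$ and all $0<\varepsilon\le1/2$,*

$$
N(E,\Sigma,\varepsilon)\ge\tfrac14\,\nu_\Sigma(\varepsilon)\,\nu_E(1/2).
$$

*Proof.* Lemma 1, applied to $\Sigma$ with degree $k=m-1$, gives $J$ with $\chi(J)>\varepsilon$. Since $2|\alpha_l\beta_l|\le1$, Lemma 4 applies with $\eta=1/2$ to the odd indices in $\{1,\dots,k-1\}$. Together with (3.4), this yields

$$
N(\varepsilon)\ge\max\{1,\lfloor(m-1)/2\rfloor\}\,\nu_E(1/2)\ge\tfrac m4\,\nu_E(1/2),
$$

which proves the theorem.

## 4. The Lower Bound

It remains to replace the tolerance $1/2$ in Theorem 2 by $\sigma$. The first lemma will settle the case of bounded $m$.

**LEMMA 5.** *If $\max\Sigma=1$, $s=\min\Sigma$ and $0<\varepsilon\le1/2$, then $\nu_E(s)\le6N(\varepsilon)$.*

*Proof.* For $s>1/8$ this follows from (2.2) and (3.4). Let $s\le1/8$. Then $\nu_E(s)\le3\nu_E(\sqrt{2s})$ and $N(1/4)\le2N(\varepsilon)$. It is therefore enough to show that $N(1/4)\ge n+1$, where $n=\nu_E(\sqrt{2s})-1$. By (3.4) we may assume that $n\ge1$.

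Since $2\tau_n\le\log(1/(2s))$, we can choose $s=Z_0<\dots<Z_n=1/2$ with $Z_ie^{-2\tau_i}$ nondecreasing. Put $Z_{n+1}=1$, and assign the index $i$ to layer $\min\{i,n\}$. Lemma 2 applies to

$$
\Gamma_{ij}=Z_i\big(1-(1-s)Z_j\big)=sZ_iZ_j+Z_i(1-Z_j),\qquad i\le j,
$$

and gives vectors $u_0,\dots,u_{n+1}$. Set $u_{-1}=0$, $Z_{-1}=0$, $\zeta_i=(Z_i-Z_{i-1})^{1/2}$ and

$$
B^*y=\sum_{i=0}^{n+1}y_i(u_i-u_{i-1})/\zeta_i .
$$

As in Lemma 3, $S=I-(1-s)\zeta\zeta^T$. Its eigenvalues are $s$ and $1$, and $S^{-1}=I+(s^{-1}-1)\zeta\zeta^T$.

With $F=0$, $G=e_0$ and $e_i\in Q_i$, the problem is layered. For $t\le n$, (3.2) with $G'=e_{n+1}$ gives

$$
\mathcal E_t^2\ge\frac{(1-s)^2}{2(2-s)(1+s)}>\frac1{16}.
$$

This completes the proof.

For large $m$ we need a Jacobi matrix in which a fixed fraction of the products $\alpha_l\beta_l$ are small. A small geometric mean is not sufficient, since it may be due to a few factors. We shall spread the smallness by choosing the weights in (3.3) at random. The averaging is modeled on Wegner's estimate [17].

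**LEMMA 6.** *Suppose that $\max\Sigma=1$, $m\ge24$ and $\sigma\le2^{-516}$. Then there are a Jacobi matrix $J$ with eigenvalues in $\Sigma$ and a separated set $\mathcal I$ such that*

$$
\chi(J)>\varepsilon^2,\qquad |\mathcal I|\ge m/64,\qquad 2|\alpha_l\beta_l|\le\sigma^{1/256}\quad(l\in\mathcal I).
$$

*Proof.* We first choose the nodes. Lemma 1 gives $m$ nodes $\lambda_i\in\Sigma$ with $\sum|c_i|<1/\varepsilon$. Let $D$ be their product. The polynomial $r(\lambda)-\Theta^{-1}\prod(\lambda_i-\lambda)$ has degree less than $m$, so

$$
|1-D/\Theta|=\Big|\sum c_i\,r(\lambda_i)\Big|\le1 .
$$

Hence $\varepsilon D\le2\varepsilon\Theta\le\vartheta^m$, where $\vartheta=4\sigma$.

Choose $\omega\in\{\vartheta^{1/4},2\vartheta^{1/4}\}$ so that $(\omega,2\omega]$ contains at most $m/2$ nodes, and discard those nodes. Call a node *small* if it is at most $\omega$, and *large* if it exceeds $2\omega$. Keep all the small nodes. Of the large nodes, in increasing order, keep the first, third, fifth, and so on. This leaves $k+1\ge m/4$ nodes, with new coefficients $c_i'$.

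If $\lambda_i$ is small, only larger nodes were discarded, and therefore $|c_i'|\le|c_i|$. Now let $\lambda_i$ be a retained large node, and let $j_0$ be the number of small nodes. The numerator of $c_i'$ is at most $D\omega^{j_0-m}$. The small nodes contribute at least $\omega^{j_0}$ to the modulus of the denominator.

Pair each other retained large node with its discarded neighbor on the side of $\lambda_i$. These neighbors are distinct, and each is nearer to $\lambda_i$ than its partner. As all distances are at most one,

$$
\prod_{\substack{j\ne i\\ \text{retained, large}}}|\lambda_j-\lambda_i|^2\ \ge\prod_{\text{all }j\ne i}|\lambda_j-\lambda_i|=\frac{D}{\lambda_i|c_i|}\ge\varepsilon D .
$$

Consequently

$$
|c_i'|\le\varepsilon^{-1}(\varepsilon D)^{1/2}\omega^{-m}\le\varepsilon^{-1}\vartheta^{m/4}.\tag{4.1}
$$

We next choose the weights. For small nodes let $w_i=|c_i'|$. For retained large nodes let $w_i=(2m\varepsilon)^{-1}e^{-\xi_i}$, where the $\xi_i$ are independent and uniform on $[0,\Xi]$ and $\Xi=\frac m4\log(1/\vartheta)$. For every outcome, (4.1) gives

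$$
\sum w_i\le\frac3{2\varepsilon},\qquad \sum\frac{c_i'^2}{w_i}\le\frac{1+2m^2\vartheta^{m/4}}\varepsilon\le\frac2\varepsilon .
$$

By (3.3), $\chi(J)\ge\varepsilon/\sqrt3>\varepsilon^2$.

Finally, we estimate the off-diagonal entries. Fix $1\le l\le k$. Let $\Lambda$ be the diagonal matrix of retained nodes, let $P$ be the orthogonal projection onto the first $l$ Lanczos vectors, and put $p_i=P_{ii}$. Then $|J_{l-1,l}|=\|(I-P)\Lambda P\|$.

Let $\Lambda'$ be $\Lambda$ with its small entries replaced by zero. In the Frobenius norm,

$$
\|(I-P)\Lambda'P\|_F^2=\tfrac12\sum_{i,j}(\Lambda'_{ii}-\Lambda'_{jj})^2P_{ij}^2\le\sum_{i\text{ large}}\sum_{j\ne i}P_{ij}^2=\sum_{i\text{ large}}p_i(1-p_i).
$$

Thus

$$
|J_{l-1,l}|\le\omega+\Big(\sum_{i\text{ large}}p_i(1-p_i)\Big)^{1/2}.\tag{4.2}
$$

Moreover,

$$
p_i=\max_{\deg f<l,\ f\neq0}\frac{\lambda_iw_if(\lambda_i)^2}{\sum_j\lambda_jw_jf(\lambda_j)^2}=\frac{w_i}{w_i+a_i},
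$$

where $a_i>0$ depends only on the other weights. It follows that $p_i(1-p_i)\le e^{-|\xi_i-\xi_i^*|}$, with $\xi_i^*$ independent of $\xi_i$. For $0<\delta<1$, integration over $\xi_i$ gives

$$
\mathbb E\min\{\delta,p_i(1-p_i)\}\le\frac1\Xi\int_{\mathbb R}\min\{\delta,e^{-|x|}\}\,dx=\frac{2\delta(1+\log(1/\delta))}\Xi .
$$

If the sum in (4.2) is at least $\delta$, then so is the sum of these minima. Take $\delta=\vartheta^{1/32}$. By Markov's inequality, this event has probability at most

$$
\frac{2m(1+\log(1/\delta))}\Xi=\frac8{\log(1/\vartheta)}+\frac14\le\frac12 .
$$

Hence, for some outcome, at least half of the indices $l=2,\dots,k-1$ satisfy

$$
|\beta_{l-1}\alpha_l|=|J_{l-1,l}|\le3\vartheta^{1/64}.
$$

For such an $l$, one of $|\beta_{l-1}|$ and $|\alpha_l|$ is at most $2\vartheta^{1/128}$. Thus $j=l-1$ or $j=l$ satisfies

$$
2|\alpha_j\beta_j|\le4\vartheta^{1/128}\le\sigma^{1/256}.
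$$

There are at least $(k-2)/4$ such indices $j$ in $\{1,\dots,k-1\}$. Those of the more frequent parity form a separated set with at least $(m/4-3)/8\ge m/64$ elements. This completes the proof.

*Proof of the lower bound in Theorem 1.* If $m<24$, we use $\sigma\ge\varepsilon\min\Sigma/2$. By (2.2), (3.4) and Lemma 5, $\nu_E(\sigma)\le8N(\varepsilon)$, which suffices.

If $\sigma>2^{-516}$, then $\nu_E(\sigma)\le516\,\nu_E(1/2)$, and Theorem 2 suffices.

In the remaining case, Lemmas 4 and 6 and (2.2) give

$$
2N(\varepsilon)\ge N(\varepsilon^2)\ge\frac m{64}\,\nu_E(\sigma^{1/256})\ge2^{-14}m\,\nu_E(\sigma).
$$

Theorem 1 is now proved.

## 5. Application to the Positive Definite Reformulation

We now take $\Sigma=[1,\kappa]$ and show that one vector per step is enough. We need the following result [3, Theorem 1]. Let $A_1$ be symmetric, with $0<A-A_1\le\alpha A$ and $\alpha<1$. Then (1.1) is equivalent to

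$$
M\begin{pmatrix}X\\Y\end{pmatrix}=\begin{pmatrix}A_1^{-1}F\\BA_1^{-1}F-G\end{pmatrix},\qquad
M=\begin{pmatrix}A_1^{-1}A&A_1^{-1}B^*\\ BA_1^{-1}(A-A_1)&C+BA_1^{-1}B^*\end{pmatrix}.\tag{5.1}
$$

The operator $M$ is symmetric in the inner product $[\cdot,\cdot]$ defined by $\operatorname{diag}(A-A_1,I)$. In that inner product, with $\tilde M=\operatorname{diag}(I,S)$,

$$
(1-\sqrt\alpha)\,\tilde M\le M\le(1-\sqrt\alpha)^{-1}\tilde M.\tag{5.2}
$$

The lower constant in [3] is slightly better. Conjugate gradients for (5.1) use one application of $A_1^{-1}$ per iteration and none of $A_1$ [3, Remark 7].

Put

$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\bar\sigma=\max\{\varepsilon,\rho/2\},\qquad\eta=\bar\sigma^2/12 .
$$

Let $r_E$ attain $d_n(E)$ for $n=\nu_E(\eta)$, and define

$$
A_1^{-1}=(1-2\eta)^{-1}\big(I-r_E(A_0^{-1}A)\big)A^{-1}.\tag{5.3}
$$

Since $r_E(0)=1$, this operator is evaluated with $n$ applications of $A_0^{-1}$.

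**THEOREM 3.** *Let $E\subset(0,\infty)$ be nonempty and compact. Let $\Sigma=[1,\kappa]$ with $\kappa\ge1$, let $0<\varepsilon\le1/2$, and put $m=\nu_\Sigma(\varepsilon)$. For every problem satisfying (2.1), conjugate gradients for (5.1) with (5.3), started from zero, reach relative error $\varepsilon$ in $|||\cdot|||$ with at most $78\,m\,\nu_E(\bar\sigma)$ individual applications of $A_0^{-1}$. Moreover,*

$$
N(E,\Sigma,\varepsilon)\ge2^{-16}\,m\,\nu_E(\bar\sigma).
$$

*Remark 4.* For $\kappa\ge2$ we have $\bar\sigma\ge1/16$, and both bounds are of order $\nu_E(1/2)\sqrt\kappa\log(1/\varepsilon)$. For fixed $\kappa\ge2$, the worst-case cost of (1.1) is therefore comparable to that of one solution with $A$ precisely when $\nu_E(\varepsilon)$ is comparable to $\nu_E(1/2)\log(1/\varepsilon)$.

*Proof.* By (5.3), $\eta A\le A-A_1\le3\eta A$. Thus (5.2) holds with $\sqrt\alpha=\delta=\bar\sigma/2$, and $M$ has condition number at most $\kappa/(1-\delta)^2$.

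Let $\bar\rho=\max\{\varepsilon,\rho\}$ and $d=\delta/(2-\delta)\le\bar\rho/3$. The conjugate gradient convergence factor for this condition number is

$$
\frac{\rho+d}{1+\rho d}\le\frac{4\bar\rho}{3+\bar\rho^2}\le\sqrt{\bar\rho}.
$$

Since $d_m(\Sigma)=2\rho^m/(1+\rho^{2m})\ge\rho^m$, we have $\bar\rho^{\,m}\le\varepsilon$. After $12m$ iterations, the relative error in the norm $[M\cdot,\cdot]^{1/2}$ is therefore at most $2\varepsilon^6$.

By (5.2), passing to $|||\cdot|||$ costs a factor of at most $((1-\delta)\sqrt\eta)^{-1}\le5/\varepsilon$, and $10\varepsilon^5\le\varepsilon$. Since $\eta\ge\bar\sigma^6$, the number of applications of $A_0^{-1}$ is at most $(12m+1)\cdot6\nu_E(\bar\sigma)$.

For the lower bound, note that $\sigma\le\varepsilon^{1/m}/2$. If $m=1$, then $\sigma\le\bar\sigma$. If $m\ge2$, then $\varepsilon<2\rho^{m-1}$, and so $\sigma^2\le\rho/2\le\bar\sigma$. In either case $\nu_E(\bar\sigma)\le2\nu_E(\sigma)$, and Theorem 1 completes the proof.

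## 6. Finite Spectra and Examples

For finite sets, the double iteration cannot be improved by even one step if the exact solution is required. The case $p=q=1$ below corresponds to the two-step termination of [12].

**THEOREM 4.** *If $E$ has exactly $p$ points and $\Sigma$ has exactly $q$ points, then $N(E,\Sigma,0)=p(q+1)$.*

*Proof.* An exact solution with $A$ takes at most $p$ applications of $A_0^{-1}$. One such solution forms $BA^{-1}F-G$, and at most $q$ more are used by conjugate gradients for $S$. The vector $X$ is a linear combination of their results. This gives the upper bound.

For the lower bound, let $n=p-1$, so that $d_n(E)>0$. Choose a Jacobi matrix $J$, with indices $1,\dots,q$ and spectrum $\Sigma$, whose off-diagonal entries are at most $d_n(E)\min\Sigma/2$ in modulus. One exists because the unshifted QR iteration preserves Jacobi matrices and their spectra, and drives the off-diagonal entries to zero.

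For $l=0,\dots,q$, Lemma 2 provides a block of length $p$, with $u_l$ in its first layer and $v_l$ in its last, such that

$$
(A^{-1}u_l,u_l)=(A^{-1}v_{l-1},v_{l-1})=J_{ll}/2\quad(1\le l\le q),\qquad (A^{-1}u_l,v_l)=J_{l,l+1}\quad(1\le l<q).
$$

For $l=0$ and $l=q$ we take the unspecified norm to be one, and $(A^{-1}u_l,v_l)$ small and nonzero. Put $B^*y=\sum_{l=1}^q y_l(v_{l-1}+u_l)$, $F=u_0$ and $G=0$. This problem is layered, with $p(q+1)$ layers in $S^1$, and $S=J$.

The vector $BA^{-1}F$ is a nonzero multiple of $e_1$, so $Y_q\ne0$. Hence $(X,v_q)=-Y_q(A^{-1}u_q,v_q)\ne0$. Since $v_q$ lies in the last layer, (3.1) shows that $X\notin\mathcal U_t$ for $t<p(q+1)$. This completes the proof.

*Example 1.* Let $E$ have $p$ points and let $\Sigma=[1,2]$. A system with $A$ is solved exactly in $p$ steps. By Theorem 3, the worst case of (1.1) nevertheless takes a number of steps of order $\nu_E(1/2)\log(1/\varepsilon)$.

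*Example 2.* Let $E=[1,K]$ and $\Sigma=\{1,\kappa\}$, with $K,\kappa\ge2$, and let $\varepsilon=1/4$. Then $m=2$ and $\sigma=1/(4\sqrt\kappa)$, so $N\asymp\sqrt K\log\kappa$. Although two outer iterations suffice, the factor $\log\kappa$ cannot be avoided. In particular, $\sigma$ cannot be replaced by a constant in Theorem 1.

*Example 3.* We finally show what can happen without the polynomial (5.3). Let $p\ge3$, $E=\{2(3/2)^j:0\le j<p\}$ and $\Sigma=\{1\}$. Form $M$ with $A_1=A_0=I$ and $C=0$.

Let $a<b$ be consecutive points of $E$. Take $A=\operatorname{diag}(a,b)$ and $B=(\sqrt{wa},\sqrt{(1-w)b})$ with $0<w<1$, so that $S=1$. A number $\lambda\in(a,b)$ is an eigenvalue of $M$, with eigenvector $((\lambda-A)^{-1}B^*,1)$, provided that

$$
\frac{wa}{\lambda-a}+\frac{(1-w)b}{\lambda-b}=\frac\lambda{\lambda-1}.
$$

The right side lies in $(1,2)$. The left side is negative at $w=0$ and exceeds $2$ at $w=1$. Thus every $\lambda\in[\min E,\max E]\setminus E$ occurs for some $w$.

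Take a direct sum of $j+1$ such problems, with eigenvalues $\lambda_i$ near the nodes of Lemma 1 for this interval. Their eigenvectors are orthogonal in $|||\cdot|||$. Let the solution be a combination of them with squared component norms $|c_i|$. By (3.3), $j$ iterations of any Krylov method for (5.1), started from zero, leave a relative error of at least $1/\sum|c_i|$. This can be made arbitrarily close to $d_j([\min E,\max E])$.

The worst-case number of iterations for accuracy $\varepsilon\le1/2$ is therefore at least a constant multiple of $(3/2)^{p/2}\log(1/\varepsilon)$. The double iteration solves all of these problems exactly with $2p$ applications of $A_0^{-1}$.

## Appendix

The lower bounds do not depend on confining the iterates to $\mathcal U_t\times\mathcal V_t$. Consider any algorithm, possibly randomized, which is given $F$ and $G$ and learns about the operators only through products with $A$, $A_0^{-1}$, $B$, $B^*$ and $C$. In a *round* it submits a batch of arbitrary vectors and then receives their products. Here products with all five operators are counted. The proof below uses the known device of exposing a random rotation gradually; compare [4], [6].

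**THEOREM 5.** *Let $0\le t\le N(E,\Sigma,\varepsilon)-2$, and let $L$ be a positive integer. There is a probability distribution on problems satisfying (2.1), of dimension depending on $L$, with the following property. Every algorithm using at most $L$ products in $t$ rounds has relative error greater than $\varepsilon$ with probability at least $9/10$.*

*Proof.* Fix a problem with $\mathcal E_{t+1}>\varepsilon$. After the change of variables $X\mapsto A_0^{1/2}X$, we may assume that $A_0=I$. Tensor all operators with the identity on $\mathbb R^D$, and use the data $F\otimes e$ and $G\otimes e$ for a fixed unit vector $e$. Transform the two spaces by independent Haar distributed orthogonal maps $O_1$ and $O_2$. Condition (2.1) is preserved. By conditioning on its random choices, we may assume that the algorithm is deterministic.

We sample $O_1$ and $O_2$ as the computation proceeds, always from their conditional distributions. After $j$ rounds they will have been fixed exactly on

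$$
\mathcal K_1=\mathcal U_{j+1}\otimes e+S^1\otimes\mathcal R,\qquad \mathcal K_2=\mathcal V_{j+1}\otimes e+S^2\otimes\mathcal R,
$$

where the subspace $\mathcal R\subset\mathbb R^D$ is initially zero.

Suppose that a submitted vector has a nonzero component orthogonal to $O_i\mathcal K_i$. The preimage of this component has a uniformly distributed direction in $\mathcal K_i^\perp$. Generate that direction by projecting a fresh standard Gaussian array in $S^i\otimes\mathbb R^D$ onto $\mathcal K_i^\perp$. Add the rows of the array to $\mathcal R$, and sample both maps on the enlarged spaces.

When the whole batch has been treated, its preimages lie in $\mathcal K_1$ and $\mathcal K_2$. Their products lie in the corresponding spaces with $j$ increased by one. We sample the maps on those spaces and return the answers. At the end, the two components of the output are treated as submitted vectors.

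The preimage of the output is thus $z_1\otimes e+z_2$, with $z_1\in\mathcal U_{t+1}\times\mathcal V_{t+1}$ and $z_2\in(S^1\times S^2)\otimes\mathcal R$. Let $P$ be the orthogonal projection onto $\mathcal R$. The map $I\otimes(I-P)$ annihilates $z_2$ and does not increase $|||\cdot|||$. Hence the relative error is at least $\mathcal E_{t+1}(1-|Pe|^2)^{1/2}$.

The space $\mathcal R$ lies in the span of at most $h(L+2)$ independent Gaussian vectors, where $h=\max_i\dim S^i$. Therefore $\mathbb E|Pe|^2\le h(L+2)/D$. Taking $D$ large and applying Markov's inequality completes the proof.
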